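\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\x{\bm x}
\def\Diag{\mathrm{Diag}}
\def\tr{\mathrm{tr}}
\def\GMC{\mathrm{GMC}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Limits of Geometric-Moment Contraction for Online Estimation with Dropout Regularization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression, constant step-size stochastic gradient descent (SGD) with dropout forgets its past geometrically fast, and its running average is consistent for the dropout target. We determine how well any procedure, linear or not, can combine these two properties. For every $q>1$ we find the optimal constant of geometric-moment contraction in $L^q$ exactly. For Gaussian covariates and $q=2$ it is $\sqrt{2/3}$, whatever the dimension $d\ge2$, the covariance and the retaining probability. No procedure contracts in $L^q$ unless the covariates have $2q$ moments. Unless the covariates are sub-Gaussian, every consistent contracting procedure explodes exponentially under some bounded reweighting of their law, and this tail condition is sharp. These obstructions disappear without dropout. We also show that a dimension-free contraction constant requires a prefactor exponential in $d$, and that contraction at rate $r$ costs an excess long-run variance of order $(1-r)/\log(1/(1-r))$, with an exact leading constant.
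\end{abstract}

\noindent\textbf{\textit{Keywords:}} dropout regularization, geometric-moment contraction, lower bounds, unbiased estimation, long-run covariance

\section{Introduction}

Dropout (Srivastava et al., 2014) trains a model while hiding each unit with probability $1-p$. In linear regression it replaces the regression vector by a ridge-type target, and SGD with a constant learning rate keeps fluctuating around that target. Li, Schmidt-Hieber and Wu (2024) built an inference theory for these iterates on two facts. First, the iterates forget their past at a geometric rate in $L^q$, which is called geometric-moment contraction (GMC). Second, their Ruppert-Polyak average converges to the target, with no bias from the learning rate.

That theory has four limitations. The covariates need $2q$ moments. The learning rate must be small relative to the covariate law. The contraction constant tends to one as the dimension grows. Finally, the averaged iterates have a larger asymptotic variance than the offline estimator. One might hope to remove these limitations by momentum, preconditioning, clipping, normalization, or by combining parallel runs.

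We ask which of them are forced by the two facts alone. Our lower bounds apply to arbitrary measurable functions of the data, without any restriction on memory or computation. The central quantity is
\begin{equation}\label{eq_rho}
\rho_q=\sup_{v\in\RR^d\setminus\{0\}}\ \inf_{a\ge0}\ \big(\EE|1-a\,v^\top Hv|^q\big)^{1/q},
\qquad H=p\,\x\x^\top+(1-p)\Diag(\x\x^\top),
\end{equation}
where $\x$ is a covariate vector. The infimum is the contraction constant of a scalar SGD recursion with curvature $v^\top Hv$ and the best learning rate. The supremum selects the hardest direction.

\textit{Contributions.} We prove four lower bounds, each accompanied by a matching procedure.
\begin{itemize}
\item[(1)] The optimal $L^q$ contraction constant among consistent procedures is exactly $\rho_q$ (Theorem~\ref{thm_main}). In particular, $2q$ moments of the covariates are necessary for every procedure.
\item[(2)] For standard Gaussian covariates, SGD dropout has contraction constant $1-\Theta(1/d)$. This order is optimal among procedures with a bounded prefactor. A dimension-free constant is possible, but only with an exponentially large prefactor (Theorem~\ref{thm_dim}).
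\item[(3)] A consistent contracting procedure that avoids exponential growth under all bounded reweightings of the covariate law exists if and only if the covariates are sub-Gaussian (Theorem~\ref{thm_stable}). For heavier tails, some counterpart of the learning-rate condition is therefore unavoidable.
\item[(4)] No contracting procedure that remains consistent under slight misspecification is efficient. We find the smallest possible loss, including its constant, as the contraction constant tends to one (Theorem~\ref{thm_eff}).
\end{itemize}
The new procedures in (1), (3) and (4) serve to establish sharpness. They are not proposed for practical use.

Section~\ref{sec_setup} defines the class of procedures. Section~\ref{sec_rate} treats the contraction constant, Section~\ref{sec_stable} stability, and Section~\ref{sec_eff} efficiency. The proofs are in the Appendix.

\subsection{Background}

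\noindent\textbf{Dropout and contraction of SGD.}
Clara, Langer and Schmidt-Hieber (2024) analyzed gradient descent with dropout for a fixed design. Li, Schmidt-Hieber and Wu (2024) treated SGD using the GMC framework of Wu and Shao (2004). Li, Lou, Richter and Wu (2026) prove GMC of SGD for strongly convex objectives and all $q>1$, and show in a scalar example that their step-size range is sharp for $q=2$. Mean-square stability thresholds of SGD are studied by D\'efossez and Bach (2015) and Mulayoff and Michaeli (2024). Closest to our question, Lee, Zummo and Wu (2026, Theorem~6.1) relate the forgetting rate of momentum SGD to the variance of its average, over all tunings. Each of these results concerns a specified algorithm. We know of no earlier lower bound on the contraction constant that holds for all procedures.

\smallskip
\noindent\textbf{Unbiased estimation.}
We borrow several ideas from this area. Nacu and Peres (2005) showed that a coin can be simulated from another coin in a time with exponential tails only if the bias map is analytic. Our continuation argument follows theirs, and the work lies in locating the nearest singularity exactly. The $L^q$ duality between unbiased estimators and likelihood ratios goes back to Barankin (1949). Product series for the reciprocal of a scalar mean, with the tuning that is optimal in $L^2$, appear in Moka, Kroese and Juneja (2019) and Chopin, Crucinio and Singh (2024). Kahal\'e (2024) constructs unbiased least-squares estimators from SGD. Section~\ref{sec_eff} uses a second-order information bound in the spirit of Bhattacharyya (1946), together with incomplete U-statistics (Blom, 1976).

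\subsection{Notation}
We write $|v|$ for the Euclidean norm, $v^\dagger$ for the conjugate transpose, $e_i$ for the standard basis and $x^{(i)}$ for the coordinates of $\x$. For a matrix $M$, $\|M\|_F$ is the Frobenius norm and $\Diag(M)$ is the diagonal part. For a random vector $Z$, let $\|Z\|_q=(\EE|Z|^q)^{1/q}$. The conjugate exponent is $q'=q/(q-1)$, and $t_+=\max(t,0)$. A generic observation is written without its time index. If $L$ is a function of one observation, then $L^{\otimes n}=\prod_{k=1}^nL(\xi_k)$.

\section{Online Procedures for Dropout Regularization}\label{sec_setup}

Let $\xi_k=(\x_k,y_k,D_k)$, $k\in\mathbb Z$, be i.i.d., with
\[
y_k=\x_k^\top\beta^*+\epsilon_k .
\]
The noise $\epsilon_k$ is independent of $\x_k\in\RR^d$ and has mean zero and variance one. The mask $D_k$ is an independent diagonal matrix with i.i.d.\ Bernoulli$(p)$ entries. An independent random seed may be appended to $\xi_k$ without changing any proof. The following assumption is in force throughout.

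\begin{assumption}[Non-degenerate model]\label{asm}
We have $d\ge2$, $p\in(0,1)$, $\beta^*\ne0$ and $\EE|\x|^2<\infty$. The random variables $1$ and $x^{(i)}x^{(j)}$, $i\le j$, are linearly independent.
\end{assumption}

The last condition holds whenever $\x$ has a density. Define $H_k$ from $\x_k$ as in \eqref{eq_rho}, and put $b_k=y_k\x_k$ and $A=\EE[H]$. Both $\EE[\x\x^\top]$ and $A$ are positive definite. The dropout target is
\[
\breve\beta=\arg\min_\beta\EE(y-\x^\top D\beta)^2=A^{-1}\EE[b].
\]
SGD dropout and the contraction constant of Li, Schmidt-Hieber and Wu (2024, Theorem~5) are
\begin{equation}\label{eq_sgd}
\theta_n=\theta_{n-1}+\alpha D_n\x_n(y_n-\x_n^\top D_n\theta_{n-1}),
\qquad
\breve r_{\alpha,q}=\sup_{|v|=1}\|(I_d-\alpha D\x\x^\top D)v\|_q .
\end{equation}

A \emph{procedure} consists of a vector $g_0\in\RR^d$ and measurable $\RR^d$-valued maps $g_n$, $n\ge1$. Its iterates and their averages are
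\[
\theta_n=g_n(\xi_n,\ldots,\xi_1),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .
\]
The first argument of $g_n$ is the newest observation. The backward iterates $G_n=g_n(\xi_1,\ldots,\xi_n)$ have the same marginal laws as $\theta_n$. We put $\Delta_n=G_n-G_{n-1}$.

\begin{definition}[Geometric-moment contraction]\label{def_gmc}
Let $q\ge1$, $C>0$ and $r\in(0,1)$. A procedure satisfies $\GMC_q(C,r)$ if there is a random vector $G_\infty=g(\xi_1,\xi_2,\ldots)$ such that
\[
\|G_n-G_\infty\|_q\le Cr^n\quad\text{for all }n\ge0 .
\]
We then call it \emph{contracting in $L^q$}, with constant $r$ and prefactor $C$.
\end{definition}

Equivalently, $\|\theta_n-\theta_n^\circ\|_q\le Cr^n$ for the stationary process $\theta_n^\circ=g(\xi_n,\xi_{n-1},\ldots)$. This is the coupling from which quenched limit theorems are derived. The finite-past iterates must be part of the definition, because a function of the infinite past could compute $\breve\beta$ exactly.

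Let $L(\x,y)$ be bounded away from zero and infinity, with $\EE L=1$. We write $\PP_L$ and $\EE_L$ when the observations are i.i.d.\ with density $L$ relative to their original law. The target then becomes $\breve\beta(L)=(\EE[LH])^{-1}\EE[Lb]$.

\begin{definition}[Consistency]\label{def_cons}
A procedure is \emph{consistent} if, for some $\delta\in(0,1)$, we have $\bar\theta_n\to\breve\beta(L)$ in $\PP_L$-probability for all $L=L(\x)$ with $\EE L=1$ and $|L-1|\le\delta$. It is \emph{robustly consistent} if the same holds for all such $L=L(\x,y)$.
\end{definition}

Consistency is a weak requirement. Only the covariate law is perturbed, by an arbitrarily small amount, and the linear model remains correct. The procedure may be built with full knowledge of $\beta^*$, $p$, the noise law and the unperturbed covariate law.

For any real or complex function $L$ for which the series converges, define
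\begin{equation}\label{eq_Phi}
\Phi(L)=g_0+\sum_{n=1}^\infty\EE[\Delta_nL^{\otimes n}].
\end{equation}
If $\EE L=1$, the $n$-th partial sum equals $\EE[G_nL^{\otimes n}]$.

\begin{lemma}[Exact unbiasedness]\label{lem_unbiased}
(i) A procedure that is contracting in $L^1$ is consistent if and only if
\begin{equation}\label{eq_normal}
\EE[LH]\,\Phi(L)=\EE[Lb]
\end{equation}
for all real $L=L(\x)$ with $\EE L=1$ in some uniform neighborhood of $1$. The same holds for robust consistency and $L=L(\x,y)$.

(ii) If $\EE|\x|^{2q}+\EE|\epsilon|^q<\infty$ and $\breve r_{\alpha,q}<1$, then SGD dropout is robustly consistent and contracting in $L^q$ with constant $\breve r_{\alpha,q}$.
\end{lemma}

\section{The Optimal Contraction Constant}\label{sec_rate}

\subsection{Exact Value and Necessary Moments}

Fast contraction makes \eqref{eq_Phi} converge far from $L=1$, even when $L$ takes negative values. Identity \eqref{eq_normal} persists there by analytic continuation. It cannot persist at a signed density for which the normal equations have no solution. The next lemma locates such densities.

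\begin{lemma}[Unsolvable normal equations]\label{lem_pole}
Let $q\in(1,\infty)$ and $R>1/\rho_q$. There is a bounded real function $L(\x)$ with $\EE L=1$ and $\|L\|_{q'}<R$ such that $\EE[Lb]$ is not in the range of $\EE[LH]$.
\end{lemma}

\begin{theorem}[Optimal GMC constant]\label{thm_main}
Let $q\in(1,\infty)$.
\begin{itemize}
\item[(i)] If a consistent procedure is contracting in $L^q$ with constant $r$, then $r\ge\rho_q>0$.
\item[(ii)] If $\EE|\x|^{2q}=\infty$, then no consistent procedure is contracting in $L^q$.
\item[(iii)] If $\EE|\x|^{2q}+\EE|\epsilon|^q<\infty$, then $\rho_q<1$, and some robustly consistent procedure satisfies
\[
\|\theta_n-\theta_n^\circ\|_q=O(n^{d-1}\rho_q^n).
\]
It is therefore contracting in $L^q$ with every constant $r\in(\rho_q,1)$.
\end{itemize}
\end{theorem}

The procedure in (iii) attaches to each direction $v$ its own learning rate $a(v)$, the minimizer in \eqref{eq_rho}. It integrates the resulting scalar products over the complex unit sphere. It depends on the data distribution only through these learning rates.

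\begin{corollary}[Explicit constants]\label{cor_explicit}
(i) If $\EE|\x|^4<\infty$, then
\[
\rho_2^2=1-\frac1\kappa,\qquad \kappa=\max_{v\ne0}\frac{\EE(v^\top Hv)^2}{(v^\top Av)^2}.
\]
(ii) If $\x$ is a centered Gaussian vector with any nonsingular covariance, then $\rho_q=\min_{a\ge0}\|1-aZ^2\|_q$ with $Z\sim\mathcal N(0,1)$. In particular, $\rho_2=\sqrt{2/3}$.
\end{corollary}

\begin{remark}[The role of dropout]\label{rmk_dropout}
For $p=1$ the target is $\beta^*$ under every covariate law, and parts (i) and (ii) of Theorem~\ref{thm_main} fail. To see this, assume $\EE|\epsilon|^q<\infty$. For Gaussian covariates, least squares on the last $m>d+q$ observations is unbiased and contracts with every constant $r>0$. For covariates with arbitrary tails, the recursion
\begin{equation}\label{eq_nlms}
\theta_n=\theta_{n-1}+\frac{\x_n(y_n-\x_n^\top\theta_{n-1})}{1+|\x_n|^2}
\end{equation}
is consistent and contracting. With dropout the target depends on the covariate law, so a reweighting such as the one in \eqref{eq_nlms} moves it. This dependence also disappears if $d=1$ or $\beta^*=0$, which is why Assumption~\ref{asm} excludes these cases.
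\end{remark}

\subsection{Dependence on the Dimension}

For standard Gaussian covariates, the best learning rate in \eqref{eq_sgd} gives $\breve r_{\alpha,2}^2=1-p/(3+(d-1)p)$. For large $d$ this is far from $2/3$. The next theorem shows that the gap can be closed only at the expense of the prefactor.

\begin{theorem}[Contraction constant versus prefactor]\label{thm_dim}
Let $\x\sim\mathcal N(0,I_d)$. Every consistent procedure that satisfies $\GMC_2(C,r)$ has
\begin{equation}\label{eq_dim}
1-r\le\frac{2}{p^2(d-1)}\log\Big(1+\frac{81p^2C^2}{(1-p)^2|\beta^*|^2}\Big).
\end{equation}
SGD dropout with $\theta_0=0$ and $\alpha=1/(3+(d-1)p)$ satisfies $\GMC_2(C,r)$ with
\[
r^2=1-\frac{p}{3+(d-1)p},\qquad C^2=|\beta^*|^2+\frac{1+|\beta^*|^2}{p}.
\]
\end{theorem}

Fix $p$ and $|\beta^*|$. Among procedures whose prefactor stays bounded in $d$, SGD dropout has the optimal order of $1-r$. A polynomial prefactor gains at most a factor of order $\log d$. Keeping $r$ away from one requires $C\ge e^{cd}$ for some $c>0$ and all large $d$.

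\section{Stability without a Learning-Rate Condition}\label{sec_stable}

The admissible learning rates in Li, Schmidt-Hieber and Wu (2024, Lemma~4) depend on the covariate law. If large covariates occur more often than anticipated, the moments of SGD dropout can grow exponentially. Clipping and normalization are meant to prevent this. We ask when any safeguard is compatible with consistency and contraction.

\begin{definition}[Non-explosive procedure]
A procedure is \emph{non-explosive} if $\limsup_{n}(\EE_L|\theta_n|)^{1/n}\le1$ for every density $L(\x)$ that is bounded away from zero and infinity.
\end{definition}

Such a reweighting preserves the support of $\x$ and changes its tail probabilities only by constant factors. The definition asks for neither convergence nor accuracy under $\PP_L$.

\begin{theorem}[Sub-Gaussian threshold for stability]\label{thm_stable}
The following are equivalent.
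\begin{itemize}
\item[(a)] Some consistent procedure is contracting in $L^1$ and non-explosive.
\item[(b)] $\EE\exp(c|\x|^2)<\infty$ for some $c>0$.
\end{itemize}
Under (b), the procedure can be chosen robustly consistent, contracting in $L^q$ for every $q\ge1$ with $\EE|\epsilon|^q<\infty$, and such that $|\theta_n|\le\sum_{k\le n}|y_k\x_k|$ for all data.
\end{theorem}

As an example, let $\x$ have independent Laplace coordinates, so that all its moments are finite. Every consistent contracting procedure then has first moments that grow exponentially along a subsequence under some bounded reweighting. Hence no single procedure is consistent and contracting for all covariate laws with finite moments of all orders. Without dropout, \eqref{eq_nlms} has both properties for every covariate law that is not supported on a proper linear subspace.

\section{Efficiency of Ruppert-Polyak Averaging}\label{sec_eff}

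Assume $\EE|\x|^4<\infty$. A consistent procedure that is contracting in $L^2$ satisfies $\sqrt n(\bar\theta_n-\breve\beta)\Rightarrow\mathcal N(0,\Sigma)$ (Wu, 2005), where
\[
\Sigma=\sum_{k\in\mathbb Z}\mathrm{Cov}(\theta_0^\circ,\theta_k^\circ).
\]
The matrix $\Sigma$ determines the width of online confidence intervals. Define the centered variables
\[
\psi_k=A^{-1}(b_k-H_k\breve\beta),\qquad J_k=I_d-A^{-1}H_k,\qquad \eta_{ij}=J_i\psi_j+J_j\psi_i\quad(i\ne j),
\]
and the matrices
\[
\Sigma_0=\EE[\psi_1\psi_1^\top],\qquad \Gamma=\tfrac14\EE[\eta_{12}\eta_{12}^\top].
\]
Here $\Sigma_0$ is the asymptotic covariance of the offline estimator $(\sum_kH_k)^{-1}\sum_kb_k$. It is also the nonparametric efficiency bound for $\breve\beta$.

\begin{theorem}[Variance cost of geometric forgetting]\label{thm_eff}
Assume $\EE|\x|^4<\infty$ and let $u\in\RR^d$ be a unit vector. Then $\Gamma$ is positive definite, and the following hold.
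\begin{itemize}
\item[(i)] For every robustly consistent procedure that satisfies $\GMC_2(C,r)$, and every integer $m$ with $r^m\le1/2$,
\[
u^\top(\Sigma-\Sigma_0)u\ge\frac1m\Big(\sqrt{u^\top\Gamma u}-6Cmr^m\Big)_+^2 .
\]
In particular, $\Sigma-\Sigma_0$ is positive definite.
\item[(ii)] Fix $C>0$. As $r\uparrow1$, the infimum over all such procedures satisfies
\[
\inf\,u^\top(\Sigma-\Sigma_0)u=(1+o(1))\,u^\top\Gamma u\;\frac{1-r}{\log(1/(1-r))}.
\]
One family of procedures attains this for all $u$ simultaneously.
\end{itemize}
\end{theorem}

The attaining family is an expansion around $A$ and $\breve\beta$. Like a locally best unbiased estimator, it shows that the lower bound cannot be raised at the given law, but it is not data-driven.

\begin{remark}[Comparison with SGD]
Integrating the mask out of \eqref{eq_sgd} gives $\theta_k=\theta_{k-1}+\alpha p(b_k-H_k\theta_{k-1})$. Summing this recursion shows that $n(\bar\theta_n-\breve\beta)$ equals the martingale $\sum_{k\le n}\{\psi_k+J_k(\theta_{k-1}-\breve\beta)\}$ up to $O_{\PP}(1)$. Thus $\Sigma-\Sigma_0=\EE[J\,\mathrm{Cov}(\theta_0^\circ)J^\top]$, which is of order $\alpha\asymp1-r$ for small $\alpha$. By Theorem~\ref{thm_eff}, arbitrary procedures can improve on this by a logarithmic factor and no more.
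\end{remark}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20, 477--501.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.

Blom, G. (1976). Some properties of incomplete U-statistics. \emph{Biometrika} 63, 573--580.

Chopin, N., Crucinio, F. R. and Singh, S. S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

Clara, G., Langer, S. and Schmidt-Hieber, J. (2024). Dropout regularization versus $\ell_2$-penalization in the linear model. \emph{J. Mach. Learn. Res.} 25.

D\'efossez, A. and Bach, F. (2015). Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}.

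Kahal\'e, N. (2024). Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623.

Lee, Y., Zummo, J. and Wu, W. B. (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.

Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894.

Li, J., Schmidt-Hieber, J. and Wu, W. B. (2024). Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434.

Moka, S. B., Kroese, D. P. and Juneja, S. (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. \emph{Winter Simulation Conference}.

Mulayoff, R. and Michaeli, T. (2024). Exact mean square linear stability analysis for SGD. \emph{COLT}. arXiv:2306.07850.

Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

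Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{J. Mach. Learn. Res.} 15, 1929--1958.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41, 425--436.

\endgroup

\appendix

\section{Some Useful Lemmas}

We repeatedly use that $H$ is positive semi-definite with $\tr H=|\x|^2$, and that $\GMC_q(C,r)$ implies $\|\Delta_n\|_q\le2Cr^{n-1}$. For $v\in\CC^d\setminus\{0\}$ put $h_v=v^\dagger Hv\ge0$. Then $\EE h_v>0$, and $h_v$ is not almost surely constant by Assumption~\ref{asm}.

\begin{proof}[Proof of Lemma~\ref{lem_unbiased}]
(i) Let $\EE L=1$ and $|L-1|\le\delta<1$ with $(1+\delta)r<1$. Then $\EE_L|\Delta_n|\le2C(1+\delta)^nr^{n-1}$ is summable. Hence $G_n$ converges in $L^1(\PP_L)$ to some $g^L(\xi_1,\xi_2,\ldots)$ with mean $\Phi(L)$. Under $\PP_L$, the process $\theta_n^L=g^L(\xi_n,\xi_{n-1},\ldots)$ is stationary and ergodic, and $\EE_L|\theta_n-\theta_n^L|\to0$. The ergodic theorem gives $\bar\theta_n\to\Phi(L)$ in $L^1(\PP_L)$. Consistency thus means $\Phi(L)=\breve\beta(L)$, which is \eqref{eq_normal}.

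(ii) Put $B_k=I_d-\alpha D_k\x_k\x_k^\top D_k$. Then
\[
\Delta_n=\alpha B_1\cdots B_{n-1}D_n\x_n(y_n-\x_n^\top D_n\theta_0),
\]
so $\|\Delta_n\|_q=O(\breve r_{\alpha,q}^{\,n})$ by independence. The means $\mu_n=\EE_L\theta_n$ satisfy $\mu_n=\mu_{n-1}+\alpha p(\EE[Lb]-\EE[LH]\mu_{n-1})$. For $L$ near $1$ they converge to $\Phi(L)$, which gives \eqref{eq_normal}.
\end{proof}

\begin{lemma}[Scalar problems]\label{lem_scalar}
Let $q\in(1,\infty)$. If $\EE|\x|^{2q}=\infty$, then $\rho_q=1$. Otherwise $\rho_q\in(0,1)$ and the supremum in \eqref{eq_rho} is attained. In that case, for every $v\in\CC^d\setminus\{0\}$, the function $a\mapsto\|1-ah_v\|_q$ has a unique minimizer $a(v)>0$. It is continuous in $v$, and
\begin{equation}\label{eq_complex}
\|1-a(v)h_v\|_q\le\rho_q .
\end{equation}
\end{lemma}

\begin{proof}
If $\EE|\x|^{2q}=\infty$, then some $h_{e_i}=(x^{(i)})^2$ is not in $L^q$. In this direction only $a=0$ gives a finite value, so $\rho_q=1$.

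Otherwise $a\mapsto\EE|1-ah_v|^q$ is strictly convex and coercive, with derivative $-q\EE h_v<0$ at zero. Its minimizer is unique and satisfies $0<a(v)\le2/\|h_v\|_q$. Uniqueness, this local bound and joint continuity in $(a,v)$ make $a(v)$ continuous. The minimum lies in $(0,1)$, is continuous in $v$, and is invariant under scaling of $v$. Compactness of the real unit sphere gives the claims on $\rho_q$.

For $v=v_1+\mathrm i v_2$ with real $v_1,v_2$, we have $h_v=h_{v_1}+h_{v_2}$. Let $t_j=1/a(v_j)$, with $t_j=0$ if $v_j=0$. Adding the bounds $\|t_j-h_{v_j}\|_q\le\rho_qt_j$ and dividing by $t_1+t_2$ proves \eqref{eq_complex}.
\end{proof}

\begin{lemma}[Continuation to signed densities]\label{lem_cont}
Consider a consistent procedure that is contracting in $L^1$.

(i) Let $q\in(1,\infty)$ and $R>1$. Suppose that
\begin{equation}\label{eq_sum}
\sum_{n\ge1}\EE\big[|\Delta_n|W^{\otimes n}\big]<\infty
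\end{equation}
for every positive $W(\x)$ that is bounded away from zero and infinity and has $\|W\|_{q'}<R$. Then \eqref{eq_normal} holds for every bounded real $L(\x)$ with $\EE L=1$ and $\|L\|_{q'}<R$.

(ii) Suppose that $\EE|\x|^4<\infty$ and that the procedure satisfies $\GMC_2(C,r)$. For each $R<1/r$, the series \eqref{eq_Phi} converges uniformly over complex $L$ with $\|L\|_2\le R$. Moreover, \eqref{eq_normal} holds for every real $L(\x)$ with $\EE L=1$ and $\|L\|_2<1/r$. If the procedure is robustly consistent, $L$ may depend on $(\x,y)$.
\end{lemma}

\begin{proof}
(i) Put $L_t=1+t(L-1)$ for $t\in\CC$. For $t_0\in[0,1]$, convexity gives $\|L_{t_0}\|_{q'}<R$. For small $\varepsilon>0$, the function $W=|L_{t_0}|+\varepsilon$ satisfies \eqref{eq_sum} and dominates $|L_t|$ on a disc around $t_0$. Each term of \eqref{eq_Phi} is a polynomial in $t$. Therefore
\[
t\mapsto\EE[L_tH]\Phi(L_t)-\EE[L_tb]
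\]
is holomorphic on a connected neighborhood of $[0,1]$. By Lemma~\ref{lem_unbiased} it vanishes for small real $t$, and hence at $t=1$.

(ii) The Cauchy-Schwarz inequality bounds $\EE|\Delta_nL^{\otimes n}|$ by $2Cr^{n-1}\|L\|_2^n$. This gives uniform convergence, and continuity of $\Phi$ in $L^2$. For bounded $L$, the argument of (i) applies, also to $L(\x,y)$ in the robust case. Since $H$ and $b$ are square integrable, the general case follows by approximating $L$ in $L^2$ by bounded functions with mean one.
\end{proof}

\section{Proofs in Section~\ref{sec_rate}}

\subsection{Proof of Lemma~\ref{lem_pole}}

\textbf{Step 1.} We find a singular symmetric matrix $M_*$ and bounded real functions $L_j(\x)$ with
\begin{equation}\label{eq_approach}
\EE L_j=1,\qquad \EE[L_jH]\to M_*,\qquad \|L_j\|_{q'}\to1/\rho_q .
\end{equation}

Suppose first that $\EE|\x|^{2q}<\infty$. By dominated convergence, $\Psi(w)=\EE|1-w^\top Hw|^q$ is continuously differentiable on $\RR^d$. Let $v_*$ attain the supremum in \eqref{eq_rho}, scaled so that $a(v_*)=1$. Fix $w\in\RR^d$ and put $s_t=a(v_*+tw)^{1/2}$, so that $s_t\to1$ as $t\downarrow0$. The definition of $\rho_q$ and the choice of $v_*$ give
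\[
\Psi(s_tv_*+s_ttw)\le\rho_q^q\le\Psi(s_tv_*).
\]
Applying the mean value theorem and letting $t\downarrow0$ yields $w^\top\nabla\Psi(v_*)\le0$. As $w$ is arbitrary, $\nabla\Psi(v_*)=0$. Put
\[
U=1-v_*^\top Hv_*,\qquad L_*=\rho_q^{-q}\,\mathrm{sign}(U)|U|^{q-1}.
\]
The vanishing of the gradient says that $\EE[L_*H]v_*=0$, so $M_*=\EE[L_*H]$ is singular. Since $\|U\|_q=\rho_q$, we also have
\[
\EE L_*=\EE[L_*U]+v_*^\top M_*v_*=1,\qquad \|L_*\|_{q'}=\rho_q^{-q}\rho_q^{q-1}=1/\rho_q .
\]
Approximating $L_*$ in $L^{q'}$ by bounded functions with mean one gives \eqref{eq_approach}.

Suppose next that $T=|\x|^2$ is not in $L^q$, so that $\rho_q=1$. For large $j$ let
\[
c_j=\EE[T^q\bm 1\{T\le j\}],\qquad \varphi_j=c_j^{-1}T^{q-1}\bm 1\{T\le j\}.
\]
Then $\|\varphi_j\|_{q'}=c_j^{-1/q}\to0$. The matrices $\EE[\varphi_jH]$ are positive semi-definite with trace one. Along a subsequence they converge to a positive semi-definite $N_*\ne0$. Choose $t>0$ such that $M_*=A-tN_*$ is singular. Then $L_j=1-t(\varphi_j-\EE\varphi_j)$ satisfies \eqref{eq_approach} along that subsequence.

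\smallskip
\textbf{Step 2.} We show that every symmetric $M$ close enough to $M_*$ equals $\EE[LH]$ for a bounded real $L(\x)$ with $\EE L=1$ and $\|L\|_{q'}<R$.

The map $\phi\mapsto(\EE\phi,\EE[\phi H])$, from bounded functions of $\x$ to pairs of a number and a symmetric matrix, is onto. Otherwise $c+\tr(NH)=0$ almost surely for a nonzero pair $(c,N)$, which contradicts Assumption~\ref{asm} because $p>0$. Hence there is a linear map $N\mapsto\phi_N$ into bounded functions with $\EE\phi_N=0$ and $\EE[\phi_NH]=N$. It is continuous, since its domain has finite dimension. Take $L=L_j+\phi_{M-\EE[L_jH]}$ with $j$ large.

\smallskip
\textbf{Step 3.} We have $p\,\x\x^\top=H-(1-p)\Diag(H)$ and $\EE[L\x\epsilon]=0$. The function $L$ from Step~2 therefore satisfies
\begin{equation}\label{eq_rhs}
p\,\EE[Lb]=M\beta^*-(1-p)\Diag(M)\beta^*.
\end{equation}
For $v\ne0$ let $P_v=I_d-vv^\top/|v|^2$, and for symmetric $N$ let
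\[
f(v,N)=v^\top\Diag(P_vNP_v)\beta^*.
\]
Then $|v|^4f$ is a polynomial in $(v,N)$, and it is not identically zero. Indeed, choose $i$ with $\beta_i^*\ne0$ and any $j\ne i$. For $v=te_i+e_j$ and $N=(e_i-te_j)(e_i-te_j)^\top$, we get $f=t\beta_i^*+t^2\beta_j^*$.

Let $v_0\ne0$ lie in the kernel of $M_*$, so that $P_{v_0}M_*P_{v_0}=M_*$. There are pairs $(v,N)$ arbitrarily close to $(v_0,M_*)$ with $f(v,N)\ne0$. Apply Step~2 to $M=P_vNP_v$. Then $v^\top\EE[LH]=0$, while \eqref{eq_rhs} gives $p\,v^\top\EE[Lb]=-(1-p)f(v,N)\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm_main}}

By H\"older's inequality, $\EE[|\Delta_n|W^{\otimes n}]\le2Cr^{n-1}\|W\|_{q'}^n$. Thus Lemma~\ref{lem_cont}(i) applies with $R=1/r$. If $r<\rho_q$, its conclusion contradicts Lemma~\ref{lem_pole}. Together with Lemma~\ref{lem_scalar}, this proves (i) and (ii).

For (iii), let $\sigma$ be the uniform distribution on the unit sphere of $\CC^d$. Every positive definite $M$ satisfies the classical identity
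\begin{equation}\label{eq_det}
\int(v^\dagger Mv)^{-d}\,\sigma(dv)=\frac1{\det M}.
\end{equation}
To verify it, write $\int_{\CC^d}e^{-w^\dagger Mw}dw=\pi^d/\det M$ in polar coordinates and determine the constant from $M=I_d$.

Let $K$ be the random vector with $i$-th coordinate
\[
\det(H_1e_1,\ldots,H_{i-1}e_{i-1},\,b_i,\,H_{i+1}e_{i+1},\ldots,H_de_d).
\]
The columns are independent and lie in $L^q$, so $K\in L^q$. For a density $L(\x,y)$ near $1$ and $M=\EE[LH]$, multilinearity and Cramer's rule give $\EE_LK=\det(M)\breve\beta(L)$. Define $G_n=0$ for $n<d$, and for $n\ge d$ let
\[
G_n=K\sum_{k=0}^{n-d}\binom{k+d-1}{k}\int a(v)^d\prod_{i=d+1}^{d+k}\big(1-a(v)v^\dagger H_iv\big)\,\sigma(dv).
\]
Independence, Minkowski's inequality and \eqref{eq_complex} give
\[
\|\Delta_{d+k}\|_q\le\|K\|_q\Big(\max_{|v|=1}a(v)\Big)^d\binom{k+d-1}{k}\rho_q^k .
\]
Summing over $k>n-d$ yields $\|G_n-G_\infty\|_q=O(n^{d-1}\rho_q^n)$.

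Now let $|L-1|\le\delta<1$ with $(1+\delta)\rho_q<1$. Uniformly on the sphere,
\[
|1-a(v)v^\dagger Mv|=\big|\EE[L(1-a(v)h_v)]\big|\le(1+\delta)\rho_q<1 .
\]
The expansion $\sum_k\binom{k+d-1}{k}z^k=(1-z)^{-d}$ and \eqref{eq_det} then give
\[
\Phi(L)=\det(M)\breve\beta(L)\int(v^\dagger Mv)^{-d}\sigma(dv)=\breve\beta(L).
\]
By Lemma~\ref{lem_unbiased}, the procedure is robustly consistent. \qed

\subsection{Proof of Corollary~\ref{cor_explicit}}

Part (i) follows from $\min_a\EE(1-ah)^2=1-(\EE h)^2/\EE h^2$. For (ii), $h_v$ is a positive semi-definite quadratic form in a centered Gaussian vector. Hence $h_v/\EE h_v$ is a convex combination of $\chi_1^2$ variables. Convexity of the norm gives $\|1-ah_v/\EE h_v\|_q\le\|1-aZ^2\|_q$ for all $a$, with equality for $v=e_1$. Finally, $\EE Z^4=3$. \qed

\subsection{Proof of Theorem~\ref{thm_dim}}

\textbf{Step 1.} Let $Z$ be a symmetric matrix with zero diagonal, and put
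\[
L_Z=1+\sum_{i<j}Z_{ij}x^{(i)}x^{(j)}.
\]
Then $\EE[L_Z\x\x^\top]=I_d+Z$ and $\EE[L_ZH]=I_d+pZ$. By Lemma~\ref{lem_cont}(ii), $F(Z)=\Phi(L_Z)$ is holomorphic near zero, and for small real $Z$,
\begin{equation}\label{eq_F}
F(Z)=(I_d+pZ)^{-1}(I_d+Z)\beta^*=\beta^*+(1-p)\sum_{j\ge1}(-p)^{j-1}Z^j\beta^*.
\end{equation}
View the pairs $e=\{i,j\}$ as edges of the complete graph on $d$ vertices. For an $\RR^d$-valued power series $P$ in $Z$ and an edge set $E$, let $c_E(P)$ be the coefficient of $\prod_{e\in E}Z_e$. With $t=1/r-1$, define a seminorm by
\[
N(P)^2=\sum_{E\ne\emptyset}\frac{t^{|E|}}{|E|!}\,|c_E(P)|^2 .
\]

Consider a path through distinct vertices $i_0,\ldots,i_j$, with edge set $E$. It is the only walk from $i_0$ that uses each edge of $E$ exactly once. By \eqref{eq_F}, coordinate $i_0$ of $c_E(F)$ is $(1-p)(-p)^{j-1}\beta^*_{i_j}$. Distinct directed paths give distinct pairs $(i_0,E)$, and $j!\binom{d-1}{j}$ paths of length $j$ end at each vertex. Thus
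\begin{equation}\label{eq_Nlow}
N(F)^2\ge\frac{(1-p)^2|\beta^*|^2}{p^2}\big\{(1+p^2t)^{d-1}-1\big\}.
\end{equation}

\textbf{Step 2.} Let $Y\in L^2$ be a function of $\xi_1,\ldots,\xi_n$, and let $P_Y(Z)=\EE[YL_Z^{\otimes n}]$. Put $\phi_{\{i,j\}}(\x)=x^{(i)}x^{(j)}$. Then $c_E(P_Y)=\EE[Y\chi_E]$, where
\[
\chi_E=\sum_{\iota}\prod_{e\in E}\phi_e(\x_{\iota(e)})
\]
and the sum is over injections $\iota:E\to\{1,\ldots,n\}$. The functions $1$ and $\phi_e$ are orthonormal. Hence the $\chi_E$ are orthogonal, with $\EE\chi_E^2=|E|!\binom{n}{|E|}$. Bessel's inequality and the bound $\binom njt^j\le(1+t)^n=r^{-n}$ give
\[
N(P_Y)\le r^{-n/2}\|Y\|_2 .
\]

By Theorem~\ref{thm_main} and Corollary~\ref{cor_explicit}, $r\ge\sqrt{2/3}$. We can therefore choose an integer $\ell\ge1$ with $\omega=r^{\ell/2}\in[1/3,2/3]$. Put $Y_k=G_{k\ell}-G_{(k-1)\ell}$, so that $\|Y_k\|_2\le2C\omega^{2k-2}$. The series $F=g_0+\sum_kP_{Y_k}$ converges uniformly on a complex neighborhood of zero, so its Taylor coefficients converge too. Consequently,
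\[
N(F)\le\sum_{k\ge1}2C\omega^{k-2}=\frac{2C}{\omega(1-\omega)}\le9C .
\]
Combining this with \eqref{eq_Nlow} and $\log(1+p^2t)\ge p^2(1-r)/2$ proves \eqref{eq_dim}.

\smallskip
\textbf{Step 3.} For SGD dropout, let $z=D\x$ and $B=I_d-\alpha zz^\top$. We have $\EE[zz^\top]=pI_d$ and $\EE[|z|^2zz^\top]=p(3+(d-1)p)I_d$. The stated learning rate minimizes $\EE[B^2]$ and gives $\EE[B^2]=(1-\alpha p)I_d=r^2I_d$. Since $\theta_0=0$,
\[
G_\infty-G_n=B_1\cdots B_n\,g(\xi_{n+1},\xi_{n+2},\ldots),
\]
and therefore $\|G_n-G_\infty\|_2=r^n\|G_\infty\|_2$.

Here $\EE G_\infty=\breve\beta=\beta^*$. The stationary process satisfies
\[
\theta_n^\circ-\beta^*=B_n(\theta_{n-1}^\circ-\beta^*)+\alpha s_n,\qquad s=D\x\,\{\epsilon+\x^\top(I_d-D)\beta^*\}.
\]
Given $D$, the two factors of $s$ are independent, so $\EE|s|^2\le pd(1+|\beta^*|^2)$. When we take second moments, the cross term vanishes, because $\theta_{n-1}^\circ-\beta^*$ is centered and independent of $\xi_n$. Hence
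\[
\EE|G_\infty-\beta^*|^2=\frac{\alpha^2\EE|s|^2}{1-r^2}\le\alpha d(1+|\beta^*|^2)\le\frac{1+|\beta^*|^2}{p}.
\]
Adding $|\beta^*|^2$ gives the stated prefactor. \qed

\section{Proofs in Section~\ref{sec_stable}}

\subsection{Proof of Theorem~\ref{thm_stable}}

\textbf{(a) implies (b).} Let the procedure satisfy $\GMC_1(C,r)$, and fix any $q\in(1,\infty)$. For $W$ as in Lemma~\ref{lem_cont}(i), the density $L=W^{q'}/\EE W^{q'}$ is bounded away from zero and infinity. H\"older's inequality gives
\[
\EE\big[|\Delta_n|W^{\otimes n}\big]
\le(\EE|\Delta_n|)^{1/q}\Big(\EE\big[|\Delta_n|(W^{q'})^{\otimes n}\big]\Big)^{1/q'}
\le(2Cr^{n-1})^{1/q}\,\|W\|_{q'}^n\,(\EE_L|\Delta_n|)^{1/q'}.
\]
Since $\EE_L|\Delta_n|\le\EE_L|\theta_n|+\EE_L|\theta_{n-1}|$, the last factor is at most $e^{o(n)}$. Thus \eqref{eq_sum} holds with $R=r^{-1/q}$. Lemmas~\ref{lem_pole} and~\ref{lem_cont} now give
\[
\rho_q^q\le r\quad\text{for every }q>1 .
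\]
By Lemma~\ref{lem_scalar}, all moments of $\x$ are finite. Moreover, for $h=(x^{(i)})^2$ and each $q$ there is $a>0$ with $\EE|1-ah|^q\le r$. Convexity gives $|1-ah|^q\ge1-qah$, so $a\ge(1-r)/(q\EE h)$. The triangle inequality gives $a\|h\|_q\le2$. Therefore
\[
\|h\|_q\le\frac{2q\,\EE h}{1-r}\quad\text{for every }q>1 .
\]
Expanding the exponential shows that $\EE e^{ch}<\infty$ for small $c>0$. This holds for each coordinate, and H\"older's inequality yields (b).

\smallskip
\textbf{(b) implies (a).} Let $\lambda>0$ be the smallest eigenvalue of $A$. Choose $a\in(0,1]$ so small that
\begin{equation}\label{eq_a}
a\,\EE\big[|\x|^4e^{a|\x|^2}\big]\le\lambda/2 .
\end{equation}
The procedure reads the data from the newest observation to the oldest, and shortens its step when the accumulated product is large. In terms of backward iterates, let $R_0=I_d$ and
\[
a_k=\frac{a}{1+\|R_{k-1}\|_F},\qquad R_k=R_{k-1}(I_d-a_kH_k),\qquad G_n=\sum_{k=1}^na_kR_{k-1}b_k .
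\]
Then
\begin{equation}\label{eq_incr}
|\Delta_k|\le\min(1,\|R_{k-1}\|_F)\,|b_k| .
\end{equation}
This proves the stated pathwise bound, so the procedure is non-explosive.

Write $\EE'$ for expectation given $\xi_1,\ldots,\xi_{k-1}$. Let $s=\|R_{k-1}\|_F$ and suppose $s>0$. Put $\omega=s/(1+s)$ and $\zeta=\|R_k\|_F-s$, and note that $a_ks=a\omega$. The triangle inequality gives $|\zeta|\le a\omega|\x_k|^2$. Also,
\[
\zeta\le\frac{\|R_k\|_F^2-s^2}{2s}
=-\frac{a_k}{s}\tr(R_{k-1}H_kR_{k-1}^\top)+\frac{a_k^2}{2s}\|R_{k-1}H_k\|_F^2,
\]
so $\EE'\zeta\le-a\omega\lambda+\frac12a^2\omega\,\EE|\x|^4$. Using $e^\zeta\le1+\zeta+\frac12\zeta^2e^{|\zeta|}$ and \eqref{eq_a}, we obtain
\[
\EE'e^\zeta-1\le-a\omega\lambda+a^2\omega\,\EE\big[|\x|^4e^{a|\x|^2}\big]\le-a\omega\lambda/2 .
\]
Since $\omega\ge(1-e^{-s})/2$, it follows that
\[
\EE'\big[e^{\|R_k\|_F}-1\big]\le(1-a\lambda/4)(e^s-1).
\]
This inequality is trivial for $s=0$. Iterating it gives $\EE\|R_n\|_F\le e^{\sqrt d}(1-a\lambda/4)^n$. By \eqref{eq_incr} and independence, $\EE|\Delta_k|^q\le\EE\|R_{k-1}\|_F\,\EE|b|^q$. This proves contraction in $L^q$ whenever $\EE|\epsilon|^q<\infty$.

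Finally, let $L(\x,y)$ be a density with $|L-1|\le\delta$. Since $\EE_Lb=(\EE_LH)\breve\beta(L)$, independence gives
\[
\EE_L[a_kR_{k-1}b_k]=\EE_L[a_kR_{k-1}H_k]\breve\beta(L)=\EE_L[R_{k-1}-R_k]\breve\beta(L).
\]
Hence $\EE_LG_n=(I_d-\EE_LR_n)\breve\beta(L)$. For small $\delta$ we have $\EE_L\|R_n\|_F\le(1+\delta)^n\EE\|R_n\|_F\to0$. Thus $\Phi(L)=\breve\beta(L)$, and Lemma~\ref{lem_unbiased} gives robust consistency. \qed

\section{Proofs in Section~\ref{sec_eff}}

\subsection{Proof of Theorem~\ref{thm_eff}}

Put $\sigma_0^2=u^\top\Sigma_0u$ and $\gamma^2=\EE(u^\top\eta_{12})^2=4u^\top\Gamma u$. The vector $\eta_{ij}$ has conditional mean zero given either one of its two observations. So the variables $u^\top\eta_{ij}$, $i<j$, are orthogonal to each other and to every $u^\top\psi_k$. For $L$ close to $1$ in $L^2$ with $\EE L=1$, the solution of the normal equations is
\begin{equation}\label{eq_neumann}
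(\EE[LH])^{-1}\EE[Lb]=\breve\beta+\sum_{j\ge1}(\EE[LJ])^{j-1}\EE[L\psi].
\end{equation}

\textbf{Step 1: $\Gamma$ is positive definite.} The vector $\psi_k-A^{-1}\x_k\epsilon_k$ is a function of $\x_k$. Taking the conditional variance given $\x_1,\x_2$ shows that $\gamma^2\ge\EE(u^\top J_1A^{-1}\x_2)^2$. If this were zero, then $u^\top J_1=0$ almost surely, because $\EE[\x\x^\top]$ is nonsingular. Then $h_w$ would be constant for $w=A^{-1}u$, contrary to Assumption~\ref{asm}.

\smallskip
\textbf{Step 2: Two identities.} Let $\phi(\x,y)$ be centered and square integrable, and write $\phi_i=\phi(\x_i,y_i)$. By Lemma~\ref{lem_cont}(ii), the polynomials $\EE[G_n\prod_{i\le n}(1+t\phi_i)]$ converge uniformly on a disc around $t=0$. Their limit is \eqref{eq_neumann} with $L=1+t\phi$. We compare the coefficients of $t$ and $t^2$. Replacing $G_n$ by $G_\infty$ changes these by $O(n^2r^n)$, so
\[
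\sum_{i\ge1}\EE[G_\infty\phi_i]=\EE[\psi\phi],
\qquad
\sum_{1\le i<j}\EE[G_\infty\phi_i\phi_j]=\tfrac12\EE[\eta_{12}\phi_1\phi_2].
\]
Both series converge absolutely, because in a term with largest index $j$ we may subtract $G_{j-1}$ from $G_\infty$. By polarization, $u^\top\eta_{12}$ is a finite linear combination of kernels of the form $\phi_1\phi_2$. With $X=u^\top(G_\infty-\breve\beta)$, we conclude that
\begin{equation}\label{eq_two}
\sum_{i\ge1}\EE[X\,u^\top\psi_i]=\sigma_0^2,\qquad \sum_{1\le i<j}\EE[X\,u^\top\eta_{ij}]=\gamma^2/2 .
\end{equation}

\textbf{Step 3: Proof of (i).} Group the pairs with $j-i>m$ according to the integer $k\ge1$ for which $km<j\le(k+1)m$. The sum of $u^\top\eta_{ij}$ over group $k$ has $L^2$ norm at most $(k+1)m\gamma$ and is orthogonal to $G_{km}$. Since $r^m\le1/2$,
\begin{equation}\label{eq_far}
\Big|\sum_{j-i>m}\EE[X\,u^\top\eta_{ij}]\Big|\le C\gamma m\sum_{k\ge1}(k+1)r^{km}\le6C\gamma mr^m .
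\end{equation}

Consider the stationary sequences
\[
X_k=u^\top(\theta_k^\circ-\breve\beta),\qquad U_k=u^\top\psi_k,\qquad V_k=\sum_{l=1}^mu^\top\eta_{k,k-l}.
\]
All their cross-covariances are absolutely summable. On their linear span, define
\[
\langle Y,Y'\rangle=\sum_{k\in\mathbb Z}\mathrm{Cov}(Y_0,Y_k')=\lim_{n\to\infty}\frac1n\mathrm{Cov}\Big(\sum_{k=1}^nY_k,\sum_{k=1}^nY_k'\Big).
\]
This form is positive semi-definite. Orthogonality gives $\langle U,U\rangle=\sigma_0^2$, $\langle U,V\rangle=0$ and $\langle V,V\rangle=m\gamma^2$. The variable $X_0$ is uncorrelated with $U_k$ and $V_k$ for $k>0$. Reversing time and using \eqref{eq_two} and \eqref{eq_far}, we get
\[
\langle X,U\rangle=\sigma_0^2,\qquad \langle X,V\rangle\ge\gamma^2/2-6C\gamma mr^m .
\]
The Cauchy-Schwarz inequality now yields
\[
u^\top(\Sigma-\Sigma_0)u=\langle X-U,X-U\rangle\ge\frac{\langle X,V\rangle^2}{m\gamma^2}\ge\frac1m\big(\gamma/2-6Cmr^m\big)_+^2 .
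\]
The right side is positive for large $m$, which completes the proof of (i).

\smallskip
\textbf{Step 4: Proof of (ii).} Let $\tau=1/\log(1/r)$, so that $\tau\sim1/(1-r)$. For $\varepsilon>0$ and $m=\lceil(1+\varepsilon)\tau\log\tau\rceil$ we have $mr^m\to0$. Part (i) then gives the asymptotic lower bound on letting $\varepsilon\downarrow0$.

For the upper bound, take $\ell=\lceil\tau\rceil$ and $m=\lceil\tau\log\tau\rceil$. Let $J^{(j)}$ and $\psi^{(j)}$ be the averages of $J_k$ and $\psi_k$ over $(j-1)\ell<k\le j\ell$. Define
\[
T_1=\psi^{(1)},\qquad T_2=\frac1{2m\ell}\sum_{i=1}^\ell\sum_{l=1}^m\eta_{i,i+l},\qquad T_j=J^{(1)}\cdots J^{(j-1)}\psi^{(j)}\quad(j\ge3).
\]
The term $T_j$ uses the first $n_j$ observations, where $n_2=m+\ell$ and $n_j=j\ell$ otherwise. Set
\[
G_n=\breve\beta+\sum_{j:\,n_j\le n}T_j .
\]
For a constant $c$ that does not depend on $r$, we have $\|T_2\|_2\le c/\sqrt{m\ell}$ and $\|T_j\|_2\le(c/\sqrt\ell)^j$ for $j\ne2$. For large $\tau$ we also have $r^{-\ell}\le e^2$ and $r^{-m}\le e\tau$. Hence
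\[
\sup_{n\ge0}r^{-n}\|G_n-G_\infty\|_2\le\sum_{j\ge1}r^{-n_j}\|T_j\|_2
\le\sum_{j\ge1}\Big(\frac{e^2c}{\sqrt\ell}\Big)^j+\frac{e^3c}{\sqrt{\log\tau}}\longrightarrow0 .
\]
So $\GMC_2(C,r)$ holds for $r$ close to one. Since $\EE_LT_j=(\EE[LJ])^{j-1}\EE[L\psi]$, robust consistency follows from \eqref{eq_neumann} and Lemma~\ref{lem_unbiased}.

Each $T_j$ is a sum of products of $j$ centered factors from distinct observations. Time shifts of $T_j$ and $T_{j'}$ are therefore uncorrelated for $j\ne j'$, and $\Sigma$ is the sum of the long-run covariances of the individual terms. A moving average with weights summing to one preserves long-run covariance. Thus $T_1$ contributes $\Sigma_0$, and $T_2$ contributes $m\,\EE[\eta_{12}\eta_{12}^\top]/(2m)^2=\Gamma/m$. Shifts of $T_j$ at lag $n_j$ or more are independent, so the remaining terms contribute at most
\[
\sum_{j\ge3}2n_j\|T_j\|_2^2=O(\ell^{-2})=o(1/m)
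\]
in operator norm. We conclude that $\Sigma=\Sigma_0+\Gamma/m+o(1/m)$, where $m\sim\log(1/(1-r))/(1-r)$. \qed

\end{document}
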